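# How far the rank characterization of the Algebraic Riccati Inequality extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilip and Pillai parametrize the solutions of a homogeneous algebraic Riccati inequality (ARI) rank by rank, for controllable systems whose eigenvalues lie in one open half plane. We study the limits of such a characterization. For a stabilizable system with arbitrary Jordan structure, we give an exact formula for the largest rank $\rho(r)$ of a solution whose residual has rank at most $r$. For a controllable system with $n$ states, $m$ inputs and no eigenvalues on the imaginary axis, we prove the sharp bound $\rho(r)\ge (m+r)n/(2m)$ for $0\le r\le m$. For rational data, $\rho(r)$ is computable in polynomial time if the system is controllable, or if it is stabilizable and $r=0$. In contrast, for every fixed $r\ge1$, deciding whether $\rho(r)\ge k$ is NP-complete for stabilizable systems. This holds even if the only eigenvalues are $\pm1$ and all matrix entries are $0$ or $\pm1$.

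## 1. Introduction

The real symmetric solutions of the algebraic Riccati inequality (ARI)
$$-A^TK-KA-Q+KBB^TK\le 0$$
describe, up to sign, the quadratic storage functions of a dissipative system (Willems, 1971). Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $Q=Q^T$. Suppose $K_0$ solves the corresponding algebraic Riccati equation (ARE). With $K=K_0+X$ and $A_0=A-BB^TK_0$, the ARI becomes
$$\operatorname{Ric}(X):=-A_0^TX-XA_0+XBB^TX\le0 .$$
A solution has two natural ranks. The rank of $X$ measures its departure from $K_0$, and the rank of $\operatorname{Ric}(X)$ measures its failure to solve the ARE.

The description of the solutions of the ARE by invariant subspaces is classical for controllable systems (Willems, 1971; Coppel, 1974; Shayman, 1983). Scherer (1991) treats the ARE and the ARI for sign-controllable systems. Dilip and Pillai (2015) organize the solutions of the ARE by rank, and Dilip and Pillai (2019) do so for the ARI. Theorem 11 of the latter paper assumes that $(A_0,B)$ is controllable and that the spectrum lies in the open right half plane. It parametrizes the rank $k$ solutions with a given invariant column span by $k\times k$ positive semidefinite matrices. The rank of the parameter equals the rank of $\operatorname{Ric}(X)$. Other spectra are handled there by changing $K_0$, but this changes the rank of $X$.

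For a given $K_0$, the difficult case is the *mixed* one, in which $A_0$ has both $\lambda$ and $-\lambda$ as eigenvalues. Alpago and Ferrante (2018) study its discrete-time analogue for the ARE. They show that the families derived from nonsingular solutions need not contain all solutions. Nonsingular solutions of the ARI with a small residual rank are tied, by (3) below, to minimizing the rank of a Sylvester residual (see Lin and Wimmer, 2011; Shi et al., 2026). General rank-constrained linear matrix inequalities are NP-hard (Vandenberghe and Boyd, 1996), but this does not settle the case of a single ARI with an unstructured unknown. We know of no earlier formula or complexity result for the quantity
$$\rho(r)=\max\{\operatorname{rank}X:\ X=X^T,\ \operatorname{Ric}(X)\le0,\ \operatorname{rank}\operatorname{Ric}(X)\le r\}$$
in the general mixed case.

**Assumption 1.** Throughout, $(A_0,B)$ is stabilizable: all its uncontrollable eigenvalues lie in the open left half plane.

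Under this assumption we determine $\rho(r)$ exactly (Theorem 2). For rational data, the complexity of deciding whether $\rho(r)\ge k$ is as follows (Theorems 4–6).

| | $r=0$ (the ARE) | any fixed $r\ge1$ |
|---|---|---|
| $(A_0,B)$ controllable | polynomial | polynomial |
| $(A_0,B)$ stabilizable | polynomial | NP-complete |

In the hard instances the ARE is solvable, the system is sign-controllable, and no eigenvalue lies on the imaginary axis. Unless P = NP, no rank characterization for such systems can tell efficiently which pairs of ranks occur.

**Paper organization.** Section 2 collects preliminaries. Section 3 expresses $\rho(r)$ through invariant subspaces and then through minors. Section 4 contains the sharp lower bound, the algorithms and the hardness theorem.

### 1.1. Notation

The numbers of eigenvalues of $A_0$ in the open right and left half planes are $n_+$ and $n_-$. We write $\langle y_1,\dots,y_k\rangle$ for the invariant subspace generated by $y_1,\dots,y_k$, the operator being clear from the context. For a nilpotent operator $t$, the *length* of a vector $y$ is the least $a\ge0$ with $t^ay=0$. We call $\langle y\rangle$ a *chain* of that length. The order of vanishing of a polynomial at $z=0$ is denoted by $\operatorname{ord}$, with $\operatorname{ord}0=\infty$. Finally, $a_+=\max(a,0)$. Empty matrix blocks are allowed.

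## 2. Preliminaries

The first lemma is the reduction used by Dilip and Pillai (2019), with the residual rank recorded.

**Lemma 1.** *A symmetric matrix $X$ of rank $k$ satisfies $\operatorname{Ric}(X)\le0$ and $\operatorname{rank}\operatorname{Ric}(X)\le r$ if and only if $X=LY^{-1}L^T$, where $L\in\mathbb R^{n\times k}$ has rank $k$, $Y$ is symmetric and nonsingular, and*
$$A_0^TL=L\bar A^T,\qquad \bar AY+Y\bar A^T=L^TBB^TL+FF^T \tag{1}$$
*for some $\bar A$ and some $F\in\mathbb R^{k\times r}$. In this case $\bar A$ has no eigenvalue on the imaginary axis.*

*Proof.* Suppose $\operatorname{Ric}(X)\le0$ and $Xv=0$. Then $v^T\operatorname{Ric}(X)v=0$, so $\operatorname{Ric}(X)v=0$, which says $XA_0v=0$. Hence the column span of $X$ is $A_0^T$-invariant. For any $X=LY^{-1}L^T$ with $A_0^TL=L\bar A^T$,
$$\operatorname{Ric}(X)=-LY^{-1}\big(\bar AY+Y\bar A^T-L^TBB^TL\big)Y^{-1}L^T .$$
This proves the equivalence. If $\bar A^Tw=i\theta w$ with $\theta$ real and $w\neq0$, multiplying (1) by $w^*$ and $w$ gives $B^TLw=0$. This contradicts Assumption 1. ∎

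In the next two lemmas the field $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

**Lemma 2.** *Let $t$ be a nilpotent $s\times s$ matrix and let $y_1,\dots,y_k\in\mathbb F^s$.*

*(a) The codimension of $\langle y_1,\dots,y_k\rangle$ is the least order of an $s\times s$ minor of $[\,zI_s-t,\ y_1,\dots,y_k]$.*

*(b) Write $\mathbb F^s$ as a direct sum of chains $\sigma$. Let $w(y_i,\sigma)$ be the length of the component of $y_i$ in $\sigma$. Suppose that numbers $p_i,q_\sigma\ge0$, called potentials, satisfy $w(y_i,\sigma)\le p_i+q_\sigma$ for all $i,\sigma$. Then*
$$\dim\langle y_1,\dots,y_k\rangle\le\sum_i p_i+\sum_\sigma q_\sigma .$$
*If equality holds, there is a matching between vectors and chains that covers every vector and chain of positive potential and uses only pairs with $w(y_i,\sigma)=p_i+q_\sigma$.*

*Proof.* By the Smith form, the cokernel of a polynomial matrix of full row rank has dimension equal to the degree of the gcd of its maximal minors. In (a) the cokernel is $\mathbb F^s/\langle y_1,\dots,y_k\rangle$ and the gcd divides $z^s$. This proves (a).

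For (b), identify a chain $\sigma$ of length $c_\sigma$ with $\mathbb F[z]/(z^{c_\sigma})$. The same quotient is the cokernel of $[\operatorname{diag}(z^{c_\sigma}),\ (f_{\sigma i})]$, where $f_{\sigma i}$ represents the component of $y_i$ and is chosen to have order $c_\sigma-w(y_i,\sigma)$. Each nonzero term in the expansion of a maximal minor has order $s$ minus the total $w$-weight of some matching. Therefore $\dim\langle y_1,\dots,y_k\rangle$ is at most the largest weight of a matching. Both assertions follow by summing $w(y_i,\sigma)\le p_i+q_\sigma$ over that matching. ∎

**Lemma 3.** *Let $t$ be nilpotent, let $\mathcal U$ be an invariant subspace, and put*
$$u_a=\dim\big((t^{a-1}\ker t^a+\mathcal U)/\mathcal U\big).$$

*(a) An invariant subspace $\mathcal V$ with $\mathcal V\cap\mathcal U=0$ has at most $u_a$ Jordan chains of length $\ge a$.*

*(b) Suppose positive integers $\mu_1,\dots,\mu_k$ satisfy $\#\{i:\mu_i\ge a\}\le u_a$ for all $a\geq 1$. Then $\langle x_1,\dots,x_k\rangle\cap\mathcal U=0$ for all $(x_i)$ in a nonempty Zariski open subset of $\prod_i\ker t^{\mu_i}$.*

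*Proof.* The eigenvectors at the ends of the chains in (a) lie in $t^{a-1}\ker t^a$ and are independent modulo $\mathcal U$. This proves (a).

For (b), choose the $x_i$ in order of decreasing $\mu_i$. The hypothesis lets us keep the vectors $t^{\mu_i-1}x_i$ independent modulo $\mathcal U$, and this is a Zariski open condition. When it holds, the sum of the chains $\langle x_i\rangle$ is direct and contains no eigenvector lying in $\mathcal U$. Its intersection with $\mathcal U$ is invariant, so it is zero. ∎

We also need valuated matroids. Let $\phi$ be a function from the subsets of a fixed size of a finite set to $\mathbb Z\cup\{\infty\}$, not identically $\infty$. It is a *valuated matroid* if, whenever $\phi(I),\phi(J)$ are finite and $i\in I\setminus J$, some $j\in J\setminus I$ satisfies
$$\phi(I)+\phi(J)\ge\phi(I-i+j)+\phi(J+i-j).$$
We use two known facts.

* **(V1)** The orders of the maximal minors of a polynomial matrix of full row rank form a valuated matroid. So does the function that is $0$ on the bases of a matroid and $\infty$ elsewhere. The class is closed under adding element weights, replacing sets by their complements, and direct sums (Dress and Wenzel, 1992).
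* **(V2)** The sum of two valuated matroids can be minimized in polynomial time, given an evaluation oracle and one set of finite value for each (Murota, 1996).

## 3. Mixed eigenvalues of $A_0$

A change of state basis acts on $X$ and $\operatorname{Ric}(X)$ by congruence. We may therefore assume that
$$A_0=\operatorname{diag}(T,\,-S^T,\,A_{\rm im}),\qquad B=\begin{bmatrix}B_+\\ C^T\\ B_{\rm im}\end{bmatrix},$$
where $T$ and $S$ have their spectra in the open right half plane and $A_{\rm im}$ has its spectrum on the imaginary axis. By Assumption 1, $(T,B_+)$ is controllable. Put
$$N=\begin{bmatrix}T&B_+C\\0&S\end{bmatrix}\quad\text{on}\quad \mathcal M=\mathcal T\oplus\mathcal S=\mathbb R^{n_+}\oplus\mathbb R^{n_-}. \tag{2}$$
Let $\pi:\mathcal M\to\mathcal S$ be the projection. Let $\mathcal U\subseteq\mathcal S$ be the unobservable subspace of $(C,S)$, regarded also as a subspace of $\mathcal M$. It is $N$-invariant, and it is zero exactly when $(A_0,B)$ is controllable.

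### 3.1. Reduction to invariant subspaces

Call $(\mathcal V,\mathcal Z)$ an *$r$-pair* if $\mathcal V\subseteq\mathcal M$ is $N$-invariant, $\mathcal V\cap\mathcal U=0$, and
$$\mathcal Z=\pi\mathcal V+\langle y_1,\dots,y_r\rangle\subseteq\mathcal S$$
for some $y_j\in\mathcal S$, where generation is under $S$. The *value* of the pair is
$$n_+-\dim(\mathcal V\cap\mathcal T)+\dim\mathcal Z .$$
For $r=0$ and $\mathcal U=0$, the next theorem is a form of the classical correspondence between solutions of the ARE and invariant subspaces.

**Theorem 1.** *The ranks of the solutions of $\operatorname{Ric}(X)\le0$ with $\operatorname{rank}\operatorname{Ric}(X)\le r$ are exactly the values of the $r$-pairs.*

*Proof.* The column span of $L$ in Lemma 1 splits along the spectral decomposition of $A_0^T$ and has no part belonging to $A_{\rm im}$. So we may take
$$L=\begin{bmatrix}P^T&0\\0&R\\0&0\end{bmatrix},\qquad PT=\bar TP,\qquad SR=R\bar S,$$
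with $P$ surjective and $R$ injective. Write $F^T=[F_+^T,\ F_-]$. The off-diagonal block of (1) is
$$\bar TY_{12}-Y_{12}\bar S=PB_+CR+F_+F_- . \tag{3}$$
The diagonal blocks are Lyapunov equations that determine $Y_{11}$ and $Y_{22}$ uniquely. Since $(\bar T,PB_+)$ is controllable, $Y_{11}>0$. Moreover,
$$Y_{22}=-\int_0^\infty e^{-\bar S^T\tau}\big(R^TC^TCR+F_-^TF_-\big)e^{-\bar S\tau}\,d\tau\le0 .$$
Let $\mathcal O$ be the unobservable subspace of $(F_-,\bar S)$. Then $\ker Y_{22}=\{y\in\mathcal O:Ry\in\mathcal U\}$. The Schur complement $Y_{22}-Y_{12}^TY_{11}^{-1}Y_{12}$ has kernel $\ker Y_{22}\cap\ker Y_{12}$. Hence $Y$ is nonsingular if and only if the subspace
$$\mathcal V=\{(x,Ry):\ y\in\mathcal O,\ Px=-Y_{12}y\} \tag{4}$$
meets $\mathcal U$ trivially.

Suppose a solution $X$ is given, and define $\mathcal V$ by (4). It is $N$-invariant by (3), because $F_-$ vanishes on $\mathcal O$. Also $\mathcal V\cap\mathcal T=\ker P$ and $\pi\mathcal V=R\mathcal O$. Put $\mathcal Z=\operatorname{im}R$. Recall that a space is generated by $r$ vectors under an operator if and only if some matrix with $r$ rows makes that operator observable. Both conditions say that each eigenvalue has at most $r$ Jordan blocks. Thus $\mathcal Z/\pi\mathcal V$ is generated by $r$ vectors, and $(\mathcal V,\mathcal Z)$ is an $r$-pair of value $\operatorname{rank}P+\operatorname{rank}R=\operatorname{rank}X$.

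Conversely, let $(\mathcal V,\mathcal Z)$ be an $r$-pair. Choose $P,R$ with $\ker P=\mathcal V\cap\mathcal T$ and $\operatorname{im}R=\mathcal Z$, and put $\mathcal O=R^{-1}(\pi\mathcal V)$. Let $\hat S$ be induced by $\bar S$ on the quotient by $\mathcal O$. Choose $\hat F$ with $r$ rows such that $(\hat F,\hat S)$ is observable, and let $F_-$ be its composition with the quotient map.

For $y\in\mathcal O$, set $Y_0y=-Px$, where $(x,Ry)\in\mathcal V$. This is well defined. Extend $Y_0$ linearly in any way. Invariance of $\mathcal V$ shows that
$$PB_+CR-\bar TY_0+Y_0\bar S$$
vanishes on $\mathcal O$, so it is a map on the quotient. The linear map
$$(Y_1,F_+)\mapsto \bar TY_1-Y_1\hat S-F_+\hat F$$
is onto. Indeed, a matrix $Z$ annihilating its range under the trace pairing satisfies $Z\bar T=\hat SZ$ and $\hat FZ=0$, and observability gives $Z=0$.

We can therefore correct $Y_0$ by a map vanishing on $\mathcal O$ to obtain a solution $Y_{12},F_+$ of (3). The subspace (4) is then the given $\mathcal V$. So $Y$ is nonsingular, and Lemma 1 gives the required $X$. ∎

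### 3.2. A formula for the maximal rank

Let $\lambda$ be an eigenvalue of $S$. Denote the root subspaces at $\lambda$ by $\mathcal M_\lambda,\mathcal T_\lambda,\mathcal S_\lambda,\mathcal U_\lambda$, taken over $\mathbb R$ if $\lambda$ is real and over $\mathbb C$ otherwise. A real invariant subspace is specified by independent choices of invariant subspaces in the root subspaces, with conjugate choices at conjugate eigenvalues. The conditions defining an $r$-pair can be checked one eigenvalue at a time. Theorem 1 therefore gives
$$\rho(r)=n_++n_--\sum_\lambda\delta_\lambda(r). \tag{5}$$
The sum is over the distinct eigenvalues of $S$, and $\delta_\lambda(r)$ is the minimum of
$$\dim(\mathcal V\cap\mathcal T_\lambda)+\dim(\mathcal S_\lambda/\mathcal Z)$$
over the $r$-pairs within the root subspaces at $\lambda$.

Fix $\lambda$. Write $t$ both for $N-\lambda$ on $\mathcal M_\lambda$ and for $S-\lambda$ on $\mathcal S_\lambda\cong\mathbb F^s$. Choose $d$ with $t^d\mathcal M_\lambda=0$. For $1\le a\le d$, let the columns of $W_a$ span $\pi(\ker t^a)$, the kernel being taken in $\mathcal M_\lambda$. Let $u_a$ be as in Lemma 3 for $\mathcal U_\lambda\subseteq\mathcal M_\lambda$. Consider the polynomial matrix
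$$[\,zI_s-t\mid W_1\mid\cdots\mid W_d\mid I_s\,].$$
Its column set $E$ is divided into groups $E_0,E_1,\dots,E_d,E_\infty$. For an $s$-element set $I\subseteq E$, let $\omega(I)$ be the order of the corresponding minor, and put $c(I)=\sum_{a=1}^d a\,|I\cap E_a|$.

**Theorem 2.** *We have*
$$\delta_\lambda(r)=\min\{\omega(I)+\omega(J)+c(I)\}-s, \tag{6}$$
*where the minimum is over the $s$-element sets $I,J\subseteq E$ such that*

1. *$I\cap E_\infty=\emptyset$ and $|J\cap E_\infty|\le r$;*
2. *$|I\cap E_a|=|J\cap E_a|$ for $1\le a\le d$;*
3. *$\sum_{b=a}^d|I\cap E_b|\le u_a$ for $1\le a\le d$.*

*If $\mathcal U_\lambda=0$, condition 3 may be omitted. If $r=0$, one may require $I=J$.*

*Proof.* Let $I,J$ satisfy the conditions, with $\omega(I)$ and $\omega(J)$ finite. Let $\mu_1,\dots,\mu_k$ list each $a\in\{1,\dots,d\}$ exactly $|I\cap E_a|$ times. For $x_i\in\ker t^{\mu_i}\subseteq\mathcal M_\lambda$ and $y_j\in\mathcal S_\lambda$, put
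$$\mathcal V=\langle x_1,\dots,x_k\rangle,\qquad \mathcal Z=\pi\mathcal V+\langle y_1,\dots,y_r\rangle .$$
The conditions $\operatorname{codim}\pi\mathcal V\le\omega(I)$ and $\operatorname{codim}\mathcal Z\le\omega(J)$ are lower bounds on ranks of Krylov matrices, so they are Zariski open. Each can be met, by Lemma 2(a), by using the columns in $I$ or in $J$ respectively. By Lemma 3(b), $\mathcal V\cap\mathcal U_\lambda=0$ also holds on a nonempty Zariski open set. This last step is unnecessary if $\mathcal U_\lambda=0$.

These open sets have a common point. Since $\dim\mathcal V\le c(I)$, at that point
$$\dim(\mathcal V\cap\mathcal T_\lambda)+\operatorname{codim}\mathcal Z\le c(I)-\big(s-\omega(I)\big)+\omega(J).$$
This proves "$\le$" in (6).

For the reverse inequality, take a minimizing pair in which $\mathcal V$ has as few Jordan chains as possible. Let $x_1,\dots,x_k$ generate these chains, with lengths $\mu_i$. By Lemma 2(a), the matrices
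$$[\,zI_s-t,\ \pi x_1,\dots,\pi x_k]\quad\text{and}\quad[\,zI_s-t,\ \pi x_1,\dots,\pi x_k,\ y_1,\dots,y_r]$$
have maximal minors of orders $\operatorname{codim}\pi\mathcal V$ and $\operatorname{codim}\mathcal Z$.

Both minors use every column $\pi x_i$. Otherwise, by Lemma 2(a), deleting the chain of some $x_i$ would leave $\mathcal Z$ unchanged. It would not enlarge $\mathcal V\cap\mathcal T_\lambda$, which contradicts the choice of the pair.

Expand each $\pi x_i$ in the columns of $W_{\mu_i}$, and each $y_j$ in the columns of $I_s$. Multilinearity yields sets $I,J$ satisfying conditions 1 and 2, with
$$\omega(I)\le\operatorname{codim}\pi\mathcal V,\qquad \omega(J)\le\operatorname{codim}\mathcal Z,\qquad c(I)=\dim\mathcal V .$$
Condition 3 follows from Lemma 3(a). This proves "$\ge$".

If $r=0$, replace both $I$ and $J$ by the one with the smaller $\omega$. ∎

## 4. Tractability and intractability of the rank characterization

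In statements about complexity, $A_0$ and $B$ have rational entries.

**Remark 1.** The data in Theorem 2 can be computed in polynomial time. To see this, consider
$$H=\begin{bmatrix}A_0&BB^T\\0&-A_0^T\end{bmatrix}.$$
In the basis of Section 3, write its coordinates as $(x_+,x_-,x_{\rm im},p_+,p_-,p_{\rm im})$. For $\operatorname{Re}\lambda>0$, the root subspace of $H$ at $\lambda$ lies in the invariant subspace $\{p_+=p_{\rm im}=0\}$. There, the projection to $(x_+,p_-)$ intertwines $H$ with $N$, and it restricts to an isomorphism of the root subspaces.

Under this isomorphism, $\pi$ becomes $(x,p)\mapsto p$. The subspace $\mathcal U_\lambda$ consists of the root vectors $(0,p)$ with $B^T(A_0^T)^jp=0$ for all $j$. This description is valid in any state basis, so all the data come from linear algebra over $\mathbb Q(\lambda)$.

The minimum in (6) is the same for all right half plane roots of one irreducible rational polynomial. It therefore suffices to factor the characteristic polynomial of $-A_0$ (Lenstra et al., 1982), count the right half plane roots of each factor $f$ by the Routh–Hurwitz method, and work in $\mathbb Q[x]/(f)$. Each value of $\omega$ is computable in polynomial time in that field.

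### 4.1. $(A_0,B)$ controllable

For the ARE, the minimum in Theorem 2 is the order of one determinant.

**Corollary 2.1.** *If $(A_0,B)$ is controllable, then, with $z$ a real variable,*
$$\delta_\lambda(0)=\operatorname{ord}\det\Big((zI_s-t)(zI_s-t)^*+\sum_{a=1}^d z^aW_aW_a^*\Big)-s .$$

*Proof.* By the Cauchy–Binet formula, the determinant is $\sum_I z^{c(I)}|\Delta_I(z)|^2$. Here $I$ ranges over the $s$-element subsets of $E\setminus E_\infty$, and $\Delta_I$ is the corresponding minor. Every nonzero summand has a positive lowest coefficient. So the order of the sum is $\min_I(2\omega(I)+c(I))$. ∎

**Example 1.** Let $A_0=\operatorname{diag}(I_{n_+},-I_{n_-})$, with $(A_0,B)$ controllable. Take $d=2$ and $W_2=I_s$, and let the columns of $W_1$ be an orthonormal basis of $\ker B_+C$. The determinant is $\det(2z^2I_s+zW_1W_1^T)$. Hence $\rho(0)=n-\operatorname{rank}B_+C$.

Next we determine how much rank can be lost in the worst case.

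**Theorem 3.** *If $(A_0,B)$ is controllable and $0\le r\le m$, then*
$$\rho(r)\ge\frac{m+r}{2m}\,(n_++n_-).$$
*For all $m,d\ge1$ there is a controllable pair with $m$ inputs and $n=n_++n_-=2md$ for which equality holds for every $0\le r\le m$.*

*Proof.* Since $(C,S)$ is observable, $\mathcal S$ is a direct sum of $m$ cyclic subspaces, some possibly zero. Take $\mathcal V=0$ and let $\mathcal Z$ be the sum of the $r$ largest. Theorem 1 gives $\rho(r)\ge n_++rn_-/m$. The substitution $(A_0,X)\mapsto(-A_0,-X)$ preserves $\operatorname{Ric}(X)$, so also $\rho(r)\ge n_-+rn_+/m$. Averaging gives the bound.

For sharpness, let $D$ be the upper triangular $d\times d$ Jordan block with eigenvalue $1$. Take the direct sum of $m$ copies of the single-input pair
$$\left(\begin{bmatrix}D&0\\0&-D^T\end{bmatrix},\ \begin{bmatrix}e_d\\e_1\end{bmatrix}\right).$$
Then $N$ has $m$ Jordan blocks of size $2d$, and $\mathcal T=\ker(N-I)^d$. Let $(\mathcal V,\mathcal Z)$ be an $r$-pair in which $\mathcal V$ has $j$ chains longer than $d$. Then $\dim(\mathcal V\cap\mathcal T)\ge jd$. The other chains lie in $\mathcal T$, so $\mathcal Z$ is generated by $j+r$ vectors of length at most $d$. The value is at most $md-jd+(j+r)d=(m+r)d$. ∎

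**Remark 2.** Theorem 6 of Dilip and Pillai (2019) describes the least and greatest solutions as Schur complements of a maximal rank solution of the ARE. This description does not extend to all mixed spectra. In the examples above, every solution of the ARE has rank at most $n/2$, which is already the rank of each extremal solution. For $m=d=1$ the only solutions are $0$, $\operatorname{diag}(2,0)$ and $\operatorname{diag}(0,-2)$. The existence of the extremal solutions is not affected.

**Theorem 4.** *Given a controllable pair $(A_0,B)$ and $r\ge0$, the number $\rho(r)$ can be computed in polynomial time.*

*Proof.* By Remark 1, it suffices to evaluate (6) without condition 3. Put $E'=E\setminus E_\infty$. Encode $(I,J)$ as the subset $(E'\setminus I)\sqcup J$ of the disjoint union $E'\sqcup E$. By (V1), $\omega(I)+c(I)+\omega(J)$ is a valuated matroid as a function of this subset. It is finite at $I=J=E_0$.

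Fix $r'=|J\cap E_\infty|\le\min(r,s)$. Conditions 1 and 2 say that the subset contains

* exactly $|E_a|$ elements from the two copies of $E_a$, for each $1\le a\le d$;
* exactly $r'$ elements from $E_\infty$;
* exactly $s-r'$ elements from the two copies of $E_0$.

These subsets are the bases of a partition matroid. Apply (V2) for each $r'$ and take the least result. ∎

### 4.2. $(A_0,B)$ uncontrollable

For the ARE, stable uncontrollable modes cause no computational difficulty.

**Theorem 5.** *Given a stabilizable pair $(A_0,B)$, the number $\rho(0)$ can be computed in polynomial time.*

*Proof.* By Theorem 2, we must minimize the valuated matroid $2\omega(I)+c(I)$ over the $s$-element subsets of $E\setminus E_\infty$ satisfying condition 3. That condition bounds the intersections of $I$ with a nested family of sets, and $E_0$ satisfies it. The feasible sets are therefore the bases of a laminar matroid. Apply (V2) and Remark 1. ∎

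The situation changes as soon as a residual of rank one is allowed.

**Theorem 6.** *Fix $r\ge1$. Given a stabilizable pair $(A_0,B)$ and an integer $k$, it is NP-complete to decide whether $\rho(r)\ge k$. It is also NP-hard to decide whether $\operatorname{Ric}(X)\le0$ has a solution with $\operatorname{rank}X=k$ and $\operatorname{rank}\operatorname{Ric}(X)=r$. Both hardness statements hold when $A_0$ has spectrum $\{1,-1\}$ and all entries of $A_0$ and $B$ lie in $\{0,1,-1\}$.*

*Proof.* Membership in NP follows from (5), (6) and Remark 1. A certificate consists of one pair $(I,J)$ for each irreducible factor with a root in the open right half plane.

For hardness, we encode the arcs of a coloured graph as Jordan chains of distinct lengths. A pair of large value will have to select a path, and the uncontrollable modes will prescribe how many arcs of each colour it uses.

**Step 1. A coloured routing problem.** Exact Cover by 3-Sets is NP-complete (Garey and Johnson, 1979). It asks whether some of $p$ given triples partition $\{1,\dots,q\}$. We may assume that every element lies in a triple. We recast it as a path problem, in the spirit of Gabow et al. (1976).

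Take vertices $o_0,\dots,o_p$. For the $i$th triple, add two vertices $o_i',o_i''$ and six arcs:

* a path $o_{i-1}\to o_i'\to o_i''\to o_i$, whose three arcs are coloured by the three elements of the triple;
* an arc $o_{i-1}\to o_i$ and loops at $o_i'$ and $o_i''$, all of colour $\gamma:=q+1$.

Add $r-1$ isolated vertices. These and $o_0$ are the *sources*. A *routing* is a set of arcs with distinct tails such that every non-source vertex is the head of exactly one of them.

If a routing enters $o_i$ from $o_i''$, it cannot use the loop at $o_i''$. Working backwards, it uses the whole three-arc path. If it enters $o_i$ from $o_{i-1}$, it must use both loops. Thus a routing makes a free choice between the two groups of three arcs for each triple.

Put $\kappa_g=1$ for $g\le q$, and $\kappa_\gamma=3p-q$. Call a routing *exact* if it has $\kappa_g$ arcs of each colour $g$. An exact routing exists if and only if an exact cover does.

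Let $d_g\ge\kappa_g$ be the number of arcs of colour $g$. Write $\tau(e)$, $\eta(e)$ and $g(e)$ for the tail, head and colour of an arc $e$. Number the vertices $1,\dots,\nu$ so that $\tau(e)\ge\eta(e)$ for all $e$.

**Step 2. Lengths.** Form a list consisting of colour 1, the arcs of colour 1, colour 2, the arcs of colour 2, and so on. Give its $j$th item the number $8\nu j$. Denote this number by $b_g$ for a colour $g$ and by $a_e$ for an arc $e$. Let $\ell$ be the largest of these numbers.

Define functions $\alpha,\beta$ on $[0,\infty)$ by
$$\alpha(0)=\beta(0)=0,\qquad \alpha(b_g)=g,\quad\beta(b_g)=0,\qquad \alpha(a_e)=g(e),\quad\beta(a_e)=\tau(e)+\eta(e).$$
Interpolate linearly between these points, and keep both functions constant beyond $\ell$. The function $\alpha$ is nondecreasing. Put
$$h_1(a)=\tfrac a2+\alpha(a)+\beta(a),\qquad h_2(a)=\tfrac a2+\alpha(a)-\beta(a).$$
All slopes of $h_1$ and $h_2$ lie within $(2\nu+1)/(8\nu)$ of $1/2$, hence in $[1/8,7/8]$. For $h\in\{h_1,h_2\}$ and $a,c>0$, it follows that $0<h(a)<a$ and
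$$h(c)-(c-a)_+\le h(a),\quad\text{with equality only if }a=c. \tag{7}$$

For the endpoints of an arc $e$, define
$$w_{e,\tau(e)}=h_1(a_e),\qquad w_{e,\eta(e)}=h_2(a_e)+4\eta(e).$$
The first number exceeds the second by $2(\tau(e)-\eta(e))$, so the two definitions agree for a loop. Both are positive integers less than $a_e$. For an endpoint $v$ of $e$,
$$\begin{aligned}w_{e,v}&\le h_1(a_e),&&\text{with equality only if }v=\tau(e),\\ w_{e,v}&\le h_2(a_e)+4v,&&\text{with equality only if }v=\eta(e).\end{aligned} \tag{8}$$
Put $c_v=\ell+4v$ if $v$ is a source, and $c_v=\ell$ otherwise. Then
$$c_v<2\ell\le h_i(16\ell)\qquad(i=1,2). \tag{9}$$

**Step 3. The system.** Define three real spaces with a nilpotent operator $t$, each a direct sum of chains.

* $\mathcal S_0$ has a chain $\langle\xi_v\rangle$ of length $c_v$ for each vertex $v$.
* $\mathcal M_0$ has a chain $\langle\varepsilon_e\rangle$ of length $a_e$ for each arc $e$, and a chain $\langle\hat\xi_v\rangle$ of length $16\ell$ for each vertex $v$.
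* $\mathcal U$ has $d_g-\kappa_g$ chains of length $b_g$ for each colour $g$, and $\nu$ further chains of length $b_\gamma$. We denote their generators by $\zeta$ and their lengths by $|\zeta|$.

Let $\mathcal M=\mathcal M_0\oplus\mathcal U$ and $\mathcal S=\mathcal S_0\oplus\mathcal U$. Define a surjection $\pi:\mathcal M\to\mathcal S$ commuting with $t$ by
$$\pi\zeta=\zeta,\qquad \pi\hat\xi_v=\xi_v,\qquad \pi\varepsilon_e=\sum_{v\in\{\tau(e),\eta(e)\}}t^{\,c_v-w_{e,v}}\xi_v .$$
This is well defined because no generator is shorter than its image.

Put $\tilde\varepsilon_e=\varepsilon_e-\sum_v t^{\,c_v-w_{e,v}}\hat\xi_v$, with the same range of summation. The space $\mathcal T=\ker\pi$ has the basis
$$t^j\tilde\varepsilon_e\ \ (0\le j<a_e),\qquad t^j\hat\xi_v\ \ (c_v\le j<16\ell).$$
Complete it to a basis of $\mathcal M$ by the vectors $t^j\hat\xi_v$ with $j<c_v$, followed by the chain bases of $\mathcal U$. In this basis,
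$$I+t=\begin{bmatrix}T&G&0\\0&S_0&0\\0&0&S_U\end{bmatrix},$$
with all entries in $\{0,1,-1\}$. Define
$$A_0=\operatorname{diag}(T,-S_0^T,-S_U^T),\qquad B=\begin{bmatrix}I&G\\0&I\\0&0\end{bmatrix}.$$
This pair is stabilizable and has spectrum $\{1,-1\}$. Its matrix (2) is $N=I+t$, and $\mathcal T,\pi,\mathcal U$ have their meanings from Section 3. Its size is polynomial in $p$ and $q$. Set
$$k=n_++\dim\mathcal U+r\ell+2\nu(\nu+1)+2\sum_g g\kappa_g .$$

**Step 4. Every $r$-pair has value at most $k$.** Let $x\in\mathcal M$ have length $a>0$. We claim that, in the notation of Lemma 2,
$$\begin{aligned}w(\pi x,\xi_v)&\le h_1(a),&&\text{with equality only if } a=a_e \text{ and } v=\tau(e)\text{ for some }e,\\ w(\pi x,\xi_v)&\le h_2(a)+4v,&&\text{with equality only if } a=a_e \text{ and } v=\eta(e)\text{ for some }e,\\ w(\pi x,\zeta)&\le h_i(a)+|\zeta|-h_i(|\zeta|),&&\text{with equality only if } a=|\zeta|\quad(i=1,2).\end{aligned} \tag{10}$$

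Indeed, the component of $x$ in a chain of length $c$ is divisible by $t^{(c-a)_+}$. So a nonzero contribution of the chain $\langle\varepsilon_e\rangle$ to $\langle\xi_v\rangle$ has length at most $w_{e,v}-(a_e-a)_+$. A nonzero contribution of $\langle\hat\xi_v\rangle$ has length at most $c_v-(16\ell-a)_+$. The length of a sum is at most the largest length of a summand. The first two lines of (10) now follow from (7), (8) and (9). The third follows from $w(\pi x,\zeta)\le|\zeta|-(|\zeta|-a)_+$ and (7).

Let $(\mathcal V,\mathcal Z)$ be an $r$-pair, with extra generators $y_1,\dots,y_r$. Let the vectors $x_i$ generate the Jordan chains of $\mathcal V$, with lengths $\mu_i$. We apply Lemma 2(b) twice, with these potentials:

| subspace | $\pi x_i$ | $y_j$ | $\xi_v$ | $\zeta$ |
|---|---|---|---|---|
| $\pi\mathcal V$ | $h_1(\mu_i)$ | absent | $0$ | $\lvert\zeta\rvert-h_1(\lvert\zeta\rvert)$ |
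| $\mathcal Z$ | $h_2(\mu_i)$ | $\ell$ | $4v$ | $\lvert\zeta\rvert-h_2(\lvert\zeta\rvert)$ |

The required inequalities for $\pi x_i$ are (10). Those for $y_j$ follow from $c_v\le\ell+4v$ and $|\zeta|\le\ell$, and they can be equalities only at a chain $\langle\xi_v\rangle$ with $v$ a source. We obtain
$$\dim\pi\mathcal V\le\sum_i h_1(\mu_i)+\sum_\zeta\big(|\zeta|-h_1(|\zeta|)\big), \tag{11}$$
$$\dim\mathcal Z\le\sum_i h_2(\mu_i)+\sum_\zeta\big(|\zeta|-h_2(|\zeta|)\big)+r\ell+2\nu(\nu+1). \tag{12}$$

By Lemma 3(a), for every $a$ the space $\mathcal V$ has no more chains of length $\ge a$ than $\mathcal M_0$ has. Since $\alpha$ is nonnegative and nondecreasing,
$$\sum_i\alpha(\mu_i)\le\sum_g g\,d_g+\gamma\nu=\sum_\zeta\alpha(|\zeta|)+\sum_g g\kappa_g . \tag{13}$$

The value of the pair is $n_+-\sum_i\mu_i+\dim\pi\mathcal V+\dim\mathcal Z$. Because $h_1(a)+h_2(a)=a+2\alpha(a)$, inequalities (11)–(13) bound it by $k$. For an $(r-1)$-pair, the same calculation gives the bound $k-\ell$. Thus
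$$\rho(r)\le k,\qquad \rho(r-1)<k . \tag{14}$$

**Step 5. A pair of value $k$ gives an exact routing.** For such a pair, (11)–(13) are equalities.

Consider the matching supplied by Lemma 2(b) for (11). It covers every $\pi x_i$ and every $\zeta$. The numbers $a_e$ and $b_g$ are all distinct. By (10), the list $(\mu_i)$ therefore consists of the numbers $|\zeta|$, with multiplicity, together with numbers $a_e$ for a collection $\mathcal E$ of arcs. The vector belonging to $e$ is matched to $\xi_{\tau(e)}$. Hence the arcs in $\mathcal E$ have distinct tails, and in particular none is repeated.

In the matching for (12), the vector belonging to $e$ is matched to $\xi_{\eta(e)}$. Every $\xi_v$ is matched, and the $y_j$ can be matched only to sources. So every non-source is the head of exactly one arc of $\mathcal E$. Thus $\mathcal E$ is a routing.

Let $\chi_g$ be the number of its arcs of colour at least $g$. Comparing the numbers of chains of length $\ge b_g$ in $\mathcal V$ and $\mathcal M_0$ gives
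$$\chi_g+\sum_{g'\ge g}(d_{g'}-\kappa_{g'})+\nu\le\sum_{g'\ge g}d_{g'}+\nu,\qquad\text{that is,}\qquad \chi_g\le\sum_{g'\ge g}\kappa_{g'} .$$
Equality in (13) says that $\sum_g\chi_g=\sum_g g\kappa_g$. Hence all these inequalities are equalities, and $\mathcal E$ is exact.

**Step 6. An exact routing gives a pair of value $k$.** Let $\mathcal E$ be an exact routing. The chains of $\mathcal M_0$ not indexed by $\mathcal E$ are $d_g-\kappa_g$ arc chains of each colour $g$ and the $\nu$ chains $\langle\hat\xi_v\rangle$. So we can assign to the generators $\zeta$ distinct unused chains of length at least $|\zeta|$. Choose a vector $\zeta'$ of length $|\zeta|$ in the chain assigned to $\zeta$. For $\theta\in\mathbb R$, put
$$\mathcal V_\theta=\big\langle\varepsilon_e\ (e\in\mathcal E),\ \ \zeta+\theta\zeta'\ (\text{all }\zeta)\big\rangle,\qquad \mathcal Z_\theta=\pi\mathcal V_\theta+\langle\xi_v: v\text{ a source}\rangle .$$
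Then $\dim\mathcal V_\theta=\sum_{e\in\mathcal E}a_e+\dim\mathcal U$. For $\theta\ne0$, the projection of $\mathcal V_\theta$ to $\mathcal M_0$ is injective. So $\mathcal V_\theta\cap\mathcal U=0$, and $(\mathcal V_\theta,\mathcal Z_\theta)$ is an $r$-pair.

At $\theta=0$ we have
$$\dim\pi\mathcal V_0\ge\dim\mathcal U+\sum_{e\in\mathcal E}h_1(a_e).$$
To see this, filter $\mathcal S_0$ by the subspaces $\langle\xi_1,\dots,\xi_v\rangle$. The vector $\pi\varepsilon_e$ generates a subspace of dimension $h_1(a_e)$ in the successive quotient indexed by $\tau(e)$, and the tails are distinct.

The opposite filtration uses the heads and the sources, which together list every vertex once. It gives
$$\begin{aligned}\dim\mathcal Z_0&\ge\dim\mathcal U+\sum_{e\in\mathcal E}\big(h_2(a_e)+4\eta(e)\big)+\sum_{v\text{ a source}}(\ell+4v)\\&=\dim\mathcal U+\sum_{e\in\mathcal E}h_2(a_e)+r\ell+2\nu(\nu+1).\end{aligned}$$
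By lower semicontinuity of rank, both bounds persist for small $\theta\ne0$. The value of the resulting pair is at least
$$n_++\dim\mathcal U+r\ell+2\nu(\nu+1)+2\sum_{e\in\mathcal E}g(e)=k .$$

By Theorem 1, $\rho(r)\ge k$ holds exactly when an exact cover exists. By (14), any solution witnessing $\rho(r)\ge k$ has rank exactly $k$ and residual rank exactly $r$. This proves both hardness statements. ∎

**Remark 3.** Taking $A=A_0$, $Q=0$ and $K_0=0$ puts these instances under the standing assumption of Dilip and Pillai (2019) that the ARE is solvable. Theorem 6 also limits the form of a possible criterion. Unless NP = coNP, the absence of a solution with prescribed rank and residual rank cannot always be shown by a certificate checkable in polynomial time. In particular, no polynomially long list of efficiently computable rank tests can always show it.

## 5. Conclusion

For stabilizable systems, we determined the largest rank of a solution of $\operatorname{Ric}(X)\le0$ under a bound on the residual rank (Theorem 2). In the controllable case, a mixed spectrum can cost half of the available rank $n_++n_-$, and never more (Theorem 3). For rational data, the maximal rank is computable in polynomial time for controllable systems (Theorem 4), and for the ARE of a stabilizable system (Theorem 5). For stabilizable systems, the decision problem is NP-complete already at residual rank one (Theorem 6). Unless P = NP, an efficient rank characterization of the ARI therefore cannot cover all stabilizable systems.
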